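\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bbx}{\bar{\mathbf{x}}}
\newcommand{\bby}{\bar{\mathbf{y}}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\tbF}{\tilde{\mathbf{F}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Diag}{\mathrm{Diag}}

\title{\bf A Short Proof of Geometric Convergence\\ of Distributed Gradient Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tatarenko and Nedi\'c that distributed gradient play converges geometrically in strongly monotone games with unconstrained action sets. Earlier proofs couple the consensus error and the error of the average through a $2\times2$ matrix, and then bound its eigenvalues. We instead split one step of the algorithm into two parts. The first depends only on the network and is bounded by Pythagoras' theorem. The second depends only on the game and is bounded by the classical estimate for a gradient step. The triangle inequality completes the proof. The argument covers every step size allowed in the original theorem, as well as larger ones, and gives a contraction factor in closed form.
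\end{abstract}

\section{Introduction}
In many networked systems the cost of an agent depends on the actions of all agents, while she can communicate with only a few of them. Distributed gradient play is a basic method for reaching a Nash equilibrium in this situation. Every player keeps an estimate of the joint action, averages it with the estimates of her neighbors, and takes a gradient step in her own coordinate. Its analysis is not immediate, because the players evaluate their gradients at different points, and monotonicity of the game does not apply to such a collection of gradients.

The work \cite{GRANE} obtains a geometric rate for the related algorithm GRANE by means of an augmented game mapping. For plain gradient play with one constant step size, geometric convergence is the main theorem of Tatarenko and Nedi\'c \cite{TN}. Their proof derives one recursion for the consensus error and another for the error of the average. It joins them in a $2\times2$ system, estimates the eigenvalues and powers of the system matrix, and ends with five conditions on the step size.

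The simplest earlier argument known to us is due to Bianchi and Grammatico \cite{BG1,BG2}. It concerns a variant in which the gradients are evaluated after the averaging, and it shows that the distance to the equilibrium contracts at every step. The squared distance is expanded, the cross terms are bounded one by one, and the result is a quadratic form in the two errors. The largest eigenvalue of a $2\times2$ matrix then again has to be shown to be less than one. Further works treat time-varying directed graphs \cite{NNN}, heterogeneous step sizes \cite{Tan}, and accelerated methods \cite{TN25}.

In this paper we prove the theorem of \cite{TN} without coupled recursions or eigenvalue estimates. The idea is to reduce an arbitrary network to the complete one. For this we use a decomposition of the mixing matrix that Rozenman and Vadhan \cite{RV} employed for expander graphs. Lemma~\ref{lem:network} below is their observation, and we include its proof. The aim of a one-step contraction comes from \cite{BG1}. The orthogonal splitting along the consensus subspace is standard \cite{GRANE,BG1}, as is the estimate for a gradient step of a strongly monotone mapping \cite{FP}. Our contribution is to combine these tools so that the network and the game are treated separately.

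Section~\ref{sec:problem} describes the game. Section~\ref{sec:main} states the algorithm and the theorem, and Section~\ref{sec:proof} proves it. Section~\ref{sec:compare} compares the proof and the rate with the earlier ones, and Section~\ref{sec:conclusion} concludes.

\medskip
\noindent\textbf{Notations.}
We write $[n]=\{1,\ldots,n\}$, and $\one$ is the all-ones vector. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm for vectors, and the Frobenius ones for matrices. A matrix is \emph{consensual} if all its rows coincide. For $\bx\in\R^{n\times n}$ with rows $x_{(1)}^T,\ldots,x_{(n)}^T$, we put $\bar x=\frac1n\sum_i x_{(i)}$ and $\bbx=\one\bar x^T$. A consensual matrix is orthogonal to every matrix with zero column sums, and in particular to $\bx-\bbx$.

\section{Problem Formulation}\label{sec:problem}
The setting is that of \cite{TN}. There are $n\ge2$ players. Player $i$ chooses an action $x_i\in\R$ and has a cost $J_i(x_i,x_{-i})$, continuously differentiable in $x_i$, where $x_{-i}$ collects the actions of the others.\footnote{The proof is the same for actions $x_i\in\R^{d_i}$. The estimation matrices then have $\sum_i d_i$ columns, and $\tbF(\bx)$ is block diagonal with blocks of size $1\times d_i$.} With $\nabla_i=\partial/\partial x_i$, the game mapping is
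\[
\bF(x)=[\nabla_1J_1(x),\ldots,\nabla_nJ_n(x)]^T .
\]

\begin{assumption}\label{as:mono}
There is $\mu>0$ such that $\langle\bF(x)-\bF(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in\R^n$.
\end{assumption}

\begin{assumption}\label{as:lip}
For each $i\in[n]$ there is $L_i$ such that $|\nabla_iJ_i(x)-\nabla_iJ_i(y)|\le L_i\|x-y\|$ for all $x,y\in\R^n$.
\end{assumption}

Let $L=\max_iL_i$. Applying both assumptions to two points that differ in one coordinate gives $\mu\le L$.

\begin{assumption}\label{as:graph}
The players communicate over a connected undirected graph. The mixing matrix $W=[w_{ij}]$ is non-negative, has $w_{ij}>0$ exactly on the arcs of the graph, and satisfies $W\one=W^T\one=\one$.
\end{assumption}

Symmetry of $W$ is not required. Let $\sigma\in[0,1]$ be the second largest singular value of $W$, which is the norm of $W$ on the subspace orthogonal to $\one$. Column by column, this gives
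\begin{equation}\label{eq:mix}
\|W(\bx-\bbx)\|\le\sigma\|\bx-\bbx\|\qquad\text{for all }\bx\in\R^{n\times n}.
\end{equation}

\begin{remark}
We have $\sigma<1$ if, for example, all $w_{ii}$ are positive. If $\sigma=1$, then both step size intervals \eqref{eq:old} and \eqref{eq:new} below are empty and there is nothing to prove. We therefore take $\sigma<1$.
\end{remark}

\begin{definition}
A joint action $x^*$ is a \emph{Nash equilibrium} if $x_i^*$ minimizes $J_i(\cdot,x_{-i}^*)$ for every $i\in[n]$.
\end{definition}

By Assumption~\ref{as:mono} each $J_i$ is convex in $x_i$, so the Nash equilibria are the solutions of $\bF(x^*)=0$. There is exactly one solution, since $\bF$ is $\mu$-strongly monotone and $\sqrt nL$-Lipschitz, which makes $x\mapsto x-\frac{\mu}{nL^2}\bF(x)$ a contraction.

\section{Distributed Learning of the Nash Equilibrium}\label{sec:main}
Player $i$ holds an estimate $x_{(i)}\in\R^n$ of the joint action, whose $i$th coordinate is her own action. These estimates form the rows of a matrix $\bx\in\R^{n\times n}$. The local gradients form the diagonal matrix
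\[
\tbF(\bx)=\Diag\big(\nabla_1J_1(x_{(1)}),\ldots,\nabla_nJ_n(x_{(n)})\big).
\]
Let $\bx^*=\one(x^*)^T$, so that $\tbF(\bx^*)=0$. Assumption~\ref{as:lip}, applied row by row, gives
\begin{equation}\label{eq:lip}
\|\tbF(\bx)-\tbF(\by)\|\le L\|\bx-\by\|\qquad\text{for all }\bx,\by\in\R^{n\times n}.
\end{equation}
Distributed gradient play with step size $\alpha$ starts from an arbitrary $\bx^0$ and iterates
\begin{equation}\label{eq:alg}
\bx^{t+1}=W\bx^t-\alpha\tbF(\bx^t).
\end{equation}
Theorem~1 of \cite{TN} asserts that $\|\bx^t-\bx^*\|^2=O(q^t)$ for some $q\in(0,1)$ whenever
\begin{equation}\label{eq:old}
\begin{split}
0<\alpha<\min\Bigg\{&1,\ \frac{\mu}{2L^2},\
\frac{\sigma}{2L}\sqrt{\frac{n}{n-1}}\bigg(\frac{\sqrt2}{\sqrt{1+\sigma^2}}-1\bigg),\
\frac n\mu\bigg(\frac{8}{(\sqrt{1+\sigma^2}-\sqrt2)^2}-1\bigg),\\
&\frac{1}{2\mu}\bigg(\sqrt{n^2+\frac{2\mu^4(1-\sigma^2)}{(n-1)L^4(1+\sigma^2)}}-n\bigg)\Bigg\}.
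\end{split}
\end{equation}
We prove this assertion in the following stronger form.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{as:mono}--\ref{as:graph} hold and that
\begin{equation}\label{eq:new}
0<\alpha<\frac{(1-\sigma)\mu}{nL^2}.
\end{equation}
Then the iterates \eqref{eq:alg} satisfy, for all $t\ge0$,
\begin{equation}\label{eq:rate}
\|\bx^t-\bx^*\|^2\le q^t\|\bx^0-\bx^*\|^2,
\qquad q=1-\frac{2\alpha\mu}{n}+\frac{2\alpha^2L^2}{1-\sigma}\in(0,1).
\end{equation}
Every step size that satisfies \eqref{eq:old} also satisfies \eqref{eq:new}.
\end{theorem}

\section{Proof of Main Result}\label{sec:proof}
We need two lemmata. The first involves only the network. It says that $W$ performs exact averaging with weight $1-\sigma$, up to a remainder of norm at most $\sigma$.

\begin{lemma}[\cite{RV}]\label{lem:network}
Under Assumption~\ref{as:graph}, every $\by\in\R^{n\times n}$ satisfies
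$\|W\by-(1-\sigma)\bby\|\le\sigma\|\by\|$.
\end{lemma}

\begin{proof}
Since $W\bby=\bby$, the matrix on the left equals $\sigma\bby+W(\by-\bby)$. The first term is consensual and the second has zero column sums, so they are orthogonal. By \eqref{eq:mix}, the squared norm of their sum is at most $\sigma^2\|\bby\|^2+\sigma^2\|\by-\bby\|^2=\sigma^2\|\by\|^2$.
\end{proof}

The second lemma involves only the game. It bounds one step of \eqref{eq:alg} on the complete network, where $W\bx=\bbx$.

\begin{lemma}\label{lem:game}
Under Assumptions~\ref{as:mono} and~\ref{as:lip}, every $\bx\in\R^{n\times n}$ and $\beta>0$ satisfy
\[
\|\bbx-\bx^*-\beta\tbF(\bx)\|\le\rho\|\bx-\bx^*\|,
\qquad\rho=\sqrt{1-2\beta\mu/n+2\beta^2L^2}.
\]
\end{lemma}

\begin{proof}
Let $a=\|\bbx-\bx^*\|$ and $b=\|\bx-\bbx\|$, so that $a^2+b^2=\|\bx-\bx^*\|^2$. By Assumption~\ref{as:mono} and \eqref{eq:lip},
\[
\langle\tbF(\bbx),\bbx-\bx^*\rangle=\langle\bF(\bar x),\bar x-x^*\rangle\ge\mu\|\bar x-x^*\|^2=\frac\mu na^2,
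\qquad\|\tbF(\bbx)\|\le La.
\]
Expanding the square therefore gives $\|\bbx-\bx^*-\beta\tbF(\bbx)\|\le\kappa a$, where $\kappa=\sqrt{1-2\beta\mu/n+\beta^2L^2}$. By \eqref{eq:lip}, replacing $\tbF(\bbx)$ with $\tbF(\bx)$ adds at most $\beta Lb$ to this norm. Finally, by the Cauchy--Schwarz inequality,
\[
\kappa a+\beta Lb\le\sqrt{\kappa^2+\beta^2L^2}\,\sqrt{a^2+b^2}=\rho\|\bx-\bx^*\|.\qedhere
\]
\end{proof}

The theorem follows by adding the two bounds.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\by=\bx^t-\bx^*$ and $\beta=\alpha/(1-\sigma)$. Since $W\bx^*=\bx^*$ and $\bby=\bbx^t-\bx^*$, the update \eqref{eq:alg} can be written as
\begin{equation}\label{eq:split}
\bx^{t+1}-\bx^*=\big[W\by-(1-\sigma)\bby\big]+(1-\sigma)\big[\bbx^t-\bx^*-\beta\tbF(\bx^t)\big].
\end{equation}
By Lemmata~\ref{lem:network} and~\ref{lem:game} and convexity of the square,
\[
\|\bx^{t+1}-\bx^*\|^2\le\big(\sigma+(1-\sigma)\rho\big)^2\|\by\|^2\le\big(\sigma+(1-\sigma)\rho^2\big)\|\by\|^2=q\,\|\bx^t-\bx^*\|^2 .
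\]
Condition \eqref{eq:new} says exactly that $q<1$, and $q>0$ because $2\alpha\mu/n<2/n^2<1$. This proves \eqref{eq:rate}.

Now let $\alpha$ satisfy \eqref{eq:old}. We apply $\sqrt{n^2+s}-n\le s/(2n)$ to the last entry of the minimum, and then use $\mu\le L$ and $1+\sigma\le2\le2(n-1)(1+\sigma^2)$:
\begin{equation}\label{eq:incl}
\alpha<\frac{(1-\sigma)\mu}{nL^2}\cdot\frac{\mu^2}{L^2}\cdot\frac{1+\sigma}{2(n-1)(1+\sigma^2)}\le\frac{(1-\sigma)\mu}{nL^2}.
\end{equation}
Thus $\alpha$ satisfies \eqref{eq:new}.
\end{proof}

\section{Comparison with the Earlier Proofs and Rates}\label{sec:compare}
Neither this section nor the Appendix is needed for Theorem~\ref{th:main}.

In \cite{TN,BG1,BG2} the averaging contracts the consensus error $b$, the gradient contracts the error $a$ of the average, and each error perturbs the other. Most of the work goes into showing that these perturbations do not cancel the two gains. In \cite{TN} this takes two auxiliary parameters, the roots of a characteristic polynomial, and the Perron--Frobenius theorem. In \cite{BG1} it takes an expansion with four cross terms and Sylvester's criterion, which leads to a cubic inequality for $\alpha$. Identity \eqref{eq:split} removes this stage. In its second bracket the averaging is exact, so the consensus error enters only through the argument of $\tbF$, and one use of the Lipschitz bound accounts for it.

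\begin{remark}
The same two lemmata also handle the algorithm of \cite{BG1}, namely $\bx^{t+1}=\Pi\big(W\bx^t-\alpha\tbF(W\bx^t)\big)$, where $\Pi$ projects the diagonal entries onto closed convex action sets. Its equilibrium satisfies $\bx^*=\Pi(\bx^*-\alpha\tbF(\bx^*))$, and $\Pi$ is nonexpansive, so
\[
\|\bx^{t+1}-\bx^*\|\le\big\|W(\bx^t-\bx^*)-\alpha\big(\tbF(W\bx^t)-\tbF(\bx^*)\big)\big\|.
\]
Split the matrix on the right as in \eqref{eq:split}, and apply Lemma~\ref{lem:game} to the mapping $\bF-\bF(x^*)$ at the point $W\bx^t$. This point has the same average as $\bx^t$ and is no farther from $\bx^*$. Hence \eqref{eq:rate} holds for that algorithm too, under condition \eqref{eq:new}. In both algorithms $W$ may vary with $t$, provided \eqref{eq:mix} holds with a common $\sigma<1$.
\end{remark}

We turn to the rates. The factor produced by the proof in \cite{TN} is the largest eigenvalue $\lambda_1$ of a positive matrix that has $n/(n+\alpha\mu)$ on its diagonal. Hence, by the first inequality in \eqref{eq:incl}, every step size in \eqref{eq:old} gives
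\begin{equation}\label{eq:oldrate}
\lambda_1\ge\frac{n}{n+\alpha\mu}>1-\frac{\alpha\mu}{n}>1-\frac{(1-\sigma)\mu^4}{n^2(n-1)L^4}.
\end{equation}
At the midpoint of the interval \eqref{eq:new}, Theorem~\ref{th:main} gives
\[
q=1-\frac{(1-\sigma)\mu^2}{2n^2L^2},
\]
which has a better dependence on both $n$ and $L/\mu$.

The step size bound of \cite{BG1} does not shrink with $n$ when the Lipschitz constant of $\bF$ is held fixed. The Appendix shows that a small change in Lemma~\ref{lem:game} gives the same property for \eqref{eq:alg}. It also gives a factor smaller than $\lambda_1$ at every step size in \eqref{eq:old}.

\section{Conclusion}\label{sec:conclusion}
One step of distributed gradient play acts on the error as a convex combination of a nonexpansive linear map and a step of gradient play on the complete network. Geometric convergence, on the whole step size range of \cite{TN}, follows from this fact and the classical estimate for a gradient step. It would be interesting to know whether the same reduction shortens the analysis of accelerated methods such as that of \cite{TN25}.

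\begin{thebibliography}{9}

\bibitem{BG1}
M.~Bianchi and S.~Grammatico.
Fully distributed Nash equilibrium seeking over time-varying communication networks with linear convergence rate.
\emph{IEEE Control Systems Letters}, 5(2), 2021. arXiv:2003.10871.

\bibitem{BG2}
M.~Bianchi and S.~Grammatico.
Nash equilibrium seeking under partial-decision information over directed communication networks.
arXiv:2009.04981, 2020.

\bibitem{FP}
F.~Facchinei and J.-S.~Pang.
\emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}.
Springer, 2003.

\bibitem{NNN}
D.~T.~A.~Nguyen, D.~T.~Nguyen, and A.~Nedi\'c.
Distributed Nash equilibrium seeking over time-varying directed communication networks.
Preprint, 2022.

\bibitem{RV}
E.~Rozenman and S.~Vadhan.
Derandomized squaring of graphs.
In \emph{APPROX--RANDOM 2005}, Lecture Notes in Computer Science 3624. Springer, 2005.

\bibitem{Tan}
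S.~Tan, Y.~Tao, M.~Ran, and H.~Liu.
On the convergence of distributed projected gradient play with heterogeneous learning rates in monotone games.
\emph{Systems \& Control Letters}, 2023.

\bibitem{TN}
T.~Tatarenko and A.~Nedi\'c.
Geometric convergence of distributed gradient play in games with unconstrained action sets.
arXiv:1907.07144, 2019.

\bibitem{TN25}
T.~Tatarenko and A.~Nedi\'c.
Fast distributed Nash equilibrium seeking in monotone games.
arXiv:2507.11703, 2025.

\bibitem{GRANE}
T.~Tatarenko, W.~Shi, and A.~Nedi\'c.
Geometric convergence of gradient play algorithms for distributed Nash equilibrium seeking.
\emph{IEEE Transactions on Automatic Control}, 66(11), 2021. arXiv:1809.07383.

\end{thebibliography}

\section*{Appendix}
Let $\ell$ be the Lipschitz constant of $\bF$, so that $\mu\le\ell\le\sqrt nL$. We show that if $0<\alpha<2(1-\sigma)\mu/(\ell^2+L^2)$, then \eqref{eq:rate} holds with $q$ replaced by
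\[
\hat q=1-\frac\alpha n\big(2\mu-\beta(\ell^2+L^2)\big),\qquad\beta=\frac{\alpha}{1-\sigma}.
\]

For such $\alpha$, the number $\tau=1-2\beta\mu+\beta^2(\ell^2+L^2)$ lies in $(0,1)$. Let $u=\bar x-x^*$ and $b=\|\bx-\bbx\|$, and let $g$ be the diagonal of $\tbF(\bx)$. Then
\[
\|u-\beta\bF(\bar x)\|^2\le(1-2\beta\mu+\beta^2\ell^2)\|u\|^2,\qquad\|g-\bF(\bar x)\|\le Lb.
\]
As in Lemma~\ref{lem:game}, the triangle and Cauchy--Schwarz inequalities give $\|u-\beta g\|^2\le\tau(\|u\|^2+b^2)$. The matrix $\bbx-\bx^*-\beta\tbF(\bx)$ has diagonal $u-\beta g$, and the squares of its other entries sum to $(n-1)\|u\|^2$. Since $\|\bx-\bx^*\|^2=n\|u\|^2+b^2$, we obtain
\[
\|\bbx-\bx^*-\beta\tbF(\bx)\|^2\le\tau\|\bx-\bx^*\|^2+(1-\tau)(n-1)\|u\|^2\le\Big(1-\frac{1-\tau}{n}\Big)\|\bx-\bx^*\|^2 .
\]
Using this factor in place of $\rho^2$ in the proof of Theorem~\ref{th:main} yields $\hat q\in(0,1)$.

Finally, let $\alpha$ satisfy \eqref{eq:old}. The first inequality in \eqref{eq:incl}, together with $\ell^2\le nL^2$ and $\mu\le L$, gives
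\[
\beta(\ell^2+L^2)<\frac{n+1}{2n(n-1)}\cdot\frac{1+\sigma}{1+\sigma^2}\,\mu\le\frac34\cdot\frac43\,\mu=\mu .
\]
Thus the bound above applies, and $\hat q<1-\alpha\mu/n<\lambda_1$ by \eqref{eq:oldrate}.

\end{document}
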